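# Incentives in Multi-Product Influence Maximization: Constant Factors under Budgets and a Nearly Logarithmic Loss under Community Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A host that runs several viral campaigns relies on advertisers to say how their products spread and what an adoption is worth. We study the multi-product problem of Du et al. when the diffusion networks, time windows and weights are private. Costs, seeding budgets and attention limits are public, and the host may charge prices.

For every $\eta>0$ we give mechanisms that run in time polynomial in the input size and $1/\eta$. By lying, an advertiser gains in expectation at most an $\eta$ fraction of its value for the whole network. Up to an additive $\eta$, the approximation ratio is $1/5$ for arbitrary costs and any number of products. For uniform costs it is $0.58$, and it tends to the optimal $1-1/e$ as the budgets grow.

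Limits on communities of users behave differently. In hierarchies of bounded depth, the ratio stays constant if costs are uniform and every community accepts at least two ads. Without these two conditions we lose a factor logarithmic in the input size and $1/\eta$. This is nearly tight. If communities accept one ad each, no such mechanism has a constant ratio unless $\mathrm{NP}=\mathrm{RP}$. Under a slightly stronger assumption, the ratio on $n$ users is $O(\log\log n/\log n)$, even for one advertiser.

## 1 Introduction

Influence maximization asks for initial adopters who trigger a large cascade (Kempe et al., 2003). Du et al. (2017) formulated the version faced by the host of a platform. Many products spread in continuous time, each with its own network, deadline and budget, and each user tolerates only a few ads. With $L$ products, their worst-case ratio is roughly $1/3$ for uniform costs and $1/(2L+2)$ in general. Constant ratios can be obtained through contention resolution (Chekuri et al., 2014). Related allocation problems are studied by Aslay et al. (2017), Lakhotia and Kempe (2019), and Klimm and Knaack (2026).

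These algorithms take the objective as given. Yet much of it is known only to the advertisers:

- **Weights:** the revenue from one adoption.
- **Time windows:** the period during which an adoption is useful.
- **Diffusion dynamics:** for a new product, the data on who persuades whom, and how quickly.

Advertisers compete for the same users, so they may profit from distorting these inputs. A guarantee for the reported objective then says little about the true one. Vickrey–Clarke–Groves (VCG) prices remove the incentive to lie, but they require exact optimization, which is NP-hard here. Borodin et al. (2013) study incentives in viral marketing in a different model, where the private information is the budget.

The closest positive results use *convex rounding*. One fixes a rounding procedure whose expected value is concave in the fractional solution, optimizes that expected value, and charges VCG prices. Dughmi, Roughgarden and Yan (2011) introduced this method and obtained $1-1/e$ for auctions with coverage valuations, without budgets. Dughmi (2011) obtained the same ratio for a single cardinality constraint. Dughmi et al. (2011) treated estimated values, with approximate truthfulness.

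Neither rounding handles a knapsack, or budgets together with attention limits. Removing seeds when a budget overflows need not preserve concavity. Folding the budget into the valuation gives a function that need not be submodular and is NP-hard to evaluate. Mechanisms for such wider classes (Assadi et al., 2021) have non-constant ratios and use demand queries, which are also NP-hard here. *The first question is therefore whether a constant ratio is compatible with truthful reporting.*

Du et al. also allow limits on communities of users. For one product these form a matroid, so $1-1/e$ is achievable when incentives are ignored (Călinescu et al., 2011). Randomized truthful mechanisms are known to be much weaker than algorithms for general submodular valuations (Dughmi and Vondrák, 2011; Dobzinski and Vondrák, 2012). Coverage valuations, which include influence functions, escape those lower bounds in auctions and under a cardinality limit. *The second question is whether they still escape under community limits.*

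We answer both questions, for mechanisms that are truthful in expectation up to an error $\eta$ (Definition 1). The ratios in the first three items hold up to an additive $\eta$.

- With attention limits and arbitrary costs, we obtain ratio $1/5$ (Theorem 2). The main tool is a rounding of a knapsack by a random binary tree whose expected coverage is exactly concave. To our knowledge, no constant ratio was known with incentives, even for one knapsack.
- With attention limits and uniform costs, we obtain $0.58$. If every budget pays for $b$ seeds, we obtain $1-1/e-O(b^{-1/2})$ (Theorem 1).
- With a community hierarchy of depth $D$, uniform costs and community limits of at least two, we obtain $1/(8D+16)$. For arbitrary costs and limits we obtain $\Omega\big(1/((D+1)\log(nL/\eta))\big)$ (Theorem 3).
- For disjoint communities of limit one, no constant ratio is possible unless $\mathrm{NP}=\mathrm{RP}$. The ratio is $O(\log\log n/\log n)$ unless NP has randomized algorithms of running time $m^{O(\log\log m)}$ (Theorem 4). So coverage valuations under a partition matroid already separate truthful mechanisms from algorithms by an unbounded factor.

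Section 2 describes valuations and mechanisms, and Section 3 describes the constraints. Section 4 gives the mechanisms and the lower bound, and Section 5 lists what remains open. The appendix contains the proofs of all lemmas and claims.

## 2 Influence as a Private Valuation

### 2.1 Continuous-Time Diffusion Networks

Let $V$ be a set of $n\ge2$ users. Advertiser $i\in\{1,\dots,L\}$ has a directed network on $V$ with independent random transmission times, a window $T_i$, and a rational weight $a_i>0$. We assume only that the transmission times can be sampled in polynomial time. We treat draws from explicit one-dimensional distributions as exact.

The influence $\sigma_i(A,T_i)$ is the expected number of nodes within distance $T_i$ of the source set $A$. The valuation is $f_i(A)=a_i\sigma_i(A,T_i)$, so $f_i(V)=a_in$.

A node is infected in time exactly when $A$ meets the random set of nodes that reach it within $T_i$. Hence there are weights $w_{i,C}\ge0$ with

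$$
f_i(A)=\sum_{C\subseteq V}w_{i,C}\,\mathbb I\{A\cap C\neq\emptyset\}.\tag{1}
$$

That is, $f_i$ is a coverage function. The average over polynomially many samples of the transmission times is also a coverage function, and it has polynomially many terms.

### 2.2 Mechanisms

Each advertiser reports a network, a window and a weight. A mechanism returns random source sets $S_i$, which always satisfy the constraints of Section 3, and payments $p_i\ge0$. The utility of advertiser $i$ is $\mathbb E[f_i(S_i)-p_i]$, computed with its true valuation.

**Definition 1.** A mechanism is *$\eta$-truthful* if, for every advertiser $i$ and all reports of the others:

1. no report gives $i$ a utility more than $\eta f_i(V)$ above that of the true report;
2. the true report gives $i$ a utility of at least $-\eta f_i(V)$.

We call a family of such mechanisms, one for each $\eta\in(0,1/2)$, *efficient* if its running time is polynomial in the input size and $1/\eta$. Thus $\eta$ may be any inverse polynomial.

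## 3 Constraints on the Allocation

We use the constraints of Du et al. (2017), all of which are public. An assignment $S$ is a set of pairs $(i,j)$, and $S_i=\{j:(i,j)\in S\}$.

### 3.1 User and Community Constraints

User $j$ receives at most $u_j$ products. A user with $u_j=0$ takes part in the diffusion but cannot be a source.

There may also be a laminar family of *communities* $K\subseteq V$, meaning that any two are disjoint or nested. Community $K$ has an integer limit $u_K\ge1$ on the number of pairs $(i,j)\in S$ with $j\in K$. The *depth* $D$ is the largest number of communities that contain one user.

### 3.2 Product Constraints

The pair $(i,j)$ has cost $c_{ij}>0$. After normalizing the budgets, we require $\sum_{j\in S_i}c_{ij}\le1$. The budget limits the seeding resources of a campaign. It does not cap the payment $p_i$.

Costs are *uniform* if $c_{ij}$ depends only on $i$. The constraint is then $|S_i|\le b_i$ for an integer $b_i\le n$.

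### 3.3 Overall Problem Formulation

Let $f(S)=\sum_i f_i(S_i)$, and let $\mathrm{OPT}$ be its maximum over feasible assignments. A mechanism has *ratio* $\alpha$ if $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$ whenever the reports are true.

The ground set $Z$ consists of the pairs that are feasible on their own. We discard advertisers with no pair in $Z$, which uses only public data. A source infects itself, so $\mathrm{OPT}\ge\max_i a_i$.

## 4 Influence Maximization with Incentives

### 4.1 Overall Algorithm

All our mechanisms follow the convex rounding template of Dughmi, Roughgarden and Yan (2011). They differ only in the rounding.

**Definition 2.** A *concave scheme* with ratio $\alpha$ and failure probability $\xi$ first tosses public coins and writes down a packing polytope $P\subseteq[0,1]^Z$. For each $x\in P$, it samples two assignments $R$ and $S$. It runs in polynomial time, never looks at the reports, and satisfies the following conditions.

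1. $S$ is always feasible, and $\Pr\{S_i\ne R_i\}\le\xi$ for every $i$.
2. For every $i$ and $C\subseteq V$, the function $h_{i,C}(x)=\Pr\{R_i\cap C\neq\emptyset\}$ is concave on $P$ and can be evaluated in polynomial time.
3. With $F_i(x)=\mathbb E f_i(R_i)$, the expectation of $\max_{x\in P}\sum_iF_i(x)$ over the public coins is at least $\alpha\,\mathrm{OPT}$.

By (1), every $F_i$ is concave. Except in Theorem 3(b), our schemes have $S=R$.

> **Algorithm 1.** Set $\xi=\eta/(8nL)$ and $\zeta=\xi n\min_i a_i$.
>
> 1. Draw $O(n/\xi^2)$ samples of the transmission times of each reported network. Let $\hat f_i$ be the empirical valuation.
> 2. Toss the public coins, and put $\hat F_i(x)=\mathbb E\hat f_i(R_i)$.
> 3. Find $\hat x\in P$ that maximizes $\sum_i\hat F_i$ up to an additive $\zeta$.
> 4. Round $\hat x$ and output $S$.
> 5. Charge advertiser $i$ an amount in $[p_i^*,p_i^*+\zeta]$, where
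> $$p_i^*=\max_{x\in P}\sum_{k\ne i}\hat F_k(x)-\sum_{k\neq i}\hat F_k(\hat x).$$

**Lemma 1.** *Given a concave scheme with ratio $\alpha$ and failure probability at most $\eta/(8nL)$, Algorithm 1 is an efficient $\eta$-truthful mechanism with ratio $\alpha-\eta$.*

When $S=R$, the error $\eta$ comes only from sampling and numerical precision. With exact values and exact maximization, the mechanism is exactly truthful in expectation.

The next lemma lets us design the rounding for one advertiser at a time. A *pool* is a resource that a limited number of advertisers may share. Until Section 4.2.3, each pool is a single user.

**Lemma 2.** *For each advertiser $i$ and pool $G$, let $\Xi_{iG}$ be a Poisson process of total mass $y_{iG}$. Suppose that $\sum_i y_{iG}\le u_G$ for an integer $u_G$. Then the processes can be sampled jointly so that:*

- *for each $i$, the processes $(\Xi_{iG})_G$ are independent and have the prescribed laws;*
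- *for each $G$, at most $u_G$ of the processes $(\Xi_{iG})_i$ are nonempty.*

So the pool limits hold whenever each advertiser chooses its sources from its own Poisson points. The law of its choice does not depend on the other advertisers.

### 4.2 Theoretical Guarantees

We write $x_i(C)=\sum_{j\in C}x_{ij}$, with $x_{ij}=0$ outside $Z$. Throughout, $O$ is an optimal assignment.

#### 4.2.1 Uniform Cost

**Intuition.** Independent draws from one distribution give concave coverage (Dughmi, 2011), and Poisson sampling resolves the competition for users (Dughmi, Roughgarden and Yan, 2011). We can have both by padding the Poisson process with blank points. The number of points then has a law that does not depend on $x$, so cutting the process off at the budget preserves concavity.

**Theorem 1.** *Suppose that costs are uniform and there are no communities, and let $b=\min_i b_i$. There is an efficient $\eta$-truthful mechanism with ratio*

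$$
\max\Big\{0.58,\ 1-\frac1e-\frac1{e\sqrt{2\pi b}}\Big\}-\eta .
$$

The limit $1-1/e$ cannot be improved by a constant unless $\mathrm{NP}=\mathrm{RP}$, even for one advertiser and without incentives (Feige, 1998).

**Analysis.** Let $P$ be defined by $\sum_jx_{ij}\le b_i$ and $\sum_ix_{ij}\le u_j$. Advertiser $i$ runs a Poisson process on $[0,1]$. Points marked $j$ arrive at rate $x_{ij}$, and blank points arrive at rate $b_i-x_i(V)$. The set $S_i$ consists of the users marked on the first $b_i$ points. Lemma 2 enforces the user limits.

The number of points $N$ is Poisson with mean $b_i$, and the marks are independent given $N$. Therefore

$$
h_{i,C}(x)=1-\mathbb E\Big(1-\frac{x_i(C)}{b_i}\Big)^{\min\{N,b_i\}},
$$

which is concave. At $x=\mathbf 1_O$, every $C$ that meets $O_i$ is hit with probability at least $\alpha_{b_i}$, where

$$
\alpha_b=1-\mathbb E(1-1/b)^{\min\{N,b\}},\qquad N\sim\mathrm{Poisson}(b).
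$$

**Claim 1.** *For every $b\ge1$, we have $\alpha_b\ge0.58$ and $\alpha_b\ge1-1/e-1/(e\sqrt{2\pi b})$.*

Theorem 1 follows from (1), Claim 1 and Lemma 1.

#### 4.2.2 General Case

**Intuition.** With unequal costs, the number of affordable seeds depends on which seeds are drawn. The division of the budget between expensive and cheap users must therefore be optimized too.

We view the budget as a block that is either spent on one user or cut in half. The two halves are treated independently by the same rule. The coverage of this process obeys a recursion in which the probability of reaching a block appears only as a denominator, in a term that is jointly concave.

**Theorem 2.** *Suppose that there are no communities. For arbitrary costs, user limits and number of products, there is an efficient $\eta$-truthful mechanism with ratio $1/5-\eta$.*

**Analysis.** Let $\gamma=10/31$ and $d=\lceil\log_2(10n)\rceil$. Give the pair $(i,j)$ the level $\ell_{ij}=\min\{d,\lfloor\log_2(1/c_{ij})\rfloor\}$, so that

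$$
c_{ij}\le2^{-\ell_{ij}}\le2c_{ij}+\frac1{10n}.\tag{2}
$$

Let $P$ be defined by

$$
\sum_j2^{-\ell_{ij}}x_{ij}\le1-\gamma\quad\text{for all }i,\qquad\sum_ix_{ij}\le\gamma u_j\quad\text{for all }j .
$$

Since $2.1\gamma=1-\gamma$, inequality (2) shows that $\gamma\mathbf 1_O\in P$.

Fix an advertiser and drop the index $i$. Let $V_\ell$ be its users of level $\ell$, and put

$$
\lambda_\ell=2^{-\ell}x(V_\ell),\qquad r_\ell=1-\sum_{k<\ell}\lambda_k .
$$

Each $r_\ell$ is affine in $x$, and $1=r_0\ge r_1\ge\dots\ge r_{d+1}\ge\gamma$.

> **Algorithm 2 (tree rounding).**
>
> 1. Label the nodes of a complete binary tree of depth $d$ independently. A node at depth $\ell$ gets the label $j\in V_\ell$ with probability $2^{-\ell}x_j/r_\ell$. It stays blank with the remaining probability $r_{\ell+1}/r_\ell$.
> 2. Output the labels of the non-blank nodes whose proper ancestors are all blank.

Three claims describe this rounding.

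**Claim 2.** *The output always respects the budget. The trees of all advertisers can be sampled jointly so that all user limits hold.*

**Claim 3.** *For every $C\subseteq V$, the probability that the output meets $C$ is concave on $P$.*

**Claim 4.** *If $x\in P$ and $x_j=\gamma$, then $j$ is output with probability at least $1/5$.*

At $x=\gamma\mathbf 1_O$, Claim 4 and (1) give $\sum_iF_i(x)\ge\mathrm{OPT}/5$. By Claims 2 and 3 we have a concave scheme, and Lemma 1 gives Theorem 2.

#### 4.2.3 Community Limits

**Intuition.** We hash the communities into independent pools. The probability of missing $C$ is then a product, and a product of convex functions need not be convex. It is convex if every factor is *log-convex*.

One draw gives the factor $1-y$, which is not log-convex. Making two draws with probability $\theta\le1/2$, and none otherwise, gives $1-\theta+\theta(1-y)^2$, which is. When only one draw is allowed, we obtain the missing curvature from an entropy-like function, at the price of a logarithm.

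**Theorem 3.** *Suppose that the communities form a laminar family of depth $D$.*

*(a) If costs are uniform and every community has $u_K\ge2$, there is an efficient $\eta$-truthful mechanism with ratio $1/(8D+16)-\eta$. The limits $u_j$ of single users are unrestricted.*

*(b) For arbitrary costs and limits, there is an efficient $\eta$-truthful mechanism with ratio*

$$
\frac{c_0}{(D+1)\log(nL/\eta)}-\eta,
$$

*where $c_0>0$ is an absolute constant.*

**Analysis.** Let $s=2$ in part (a) and $s=1$ in part (b). We may assume that all limits are at most $nL$. Give user $j$ a set of $u_j$ tokens, and give community $K$ a set of $\lfloor u_K/s\rfloor$ tokens.

The public coins choose independent, uniformly random pointers. Each pair $(i,j)\in Z$ points to a token of $j$. Each token points to a token of the next community above its owner, if there is one. A *pool* is the set of pairs whose pointers lead to the same final token.

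**Claim 5.** *An assignment satisfies all user and community limits if it contains at most $s$ pairs from each pool, and these belong to one advertiser. For each $z\in O$, the expected number of other pairs of $O$ in the pool of $z$ is at most $2D+1$.*

**Claim 6.** *Consider a random symmetric conflict relation on an assignment $A$, in which every pair conflicts with at most $t$ others in expectation. Then there is a random conflict-free $A'\subseteq A$ with $\mathbb E f(A')\ge f(A)/(t+1)$.*

*Part (a).* Advertiser $i$ has $\max\{1,\lfloor b_i/2\rfloor\}$ *slots*. Further public coins send each pool, independently, to a uniformly random slot of each advertiser. This places each pair $(i,j)$ in a slot of $i$. Let $P$ require total mass at most one in every pool and in every slot.

Each slot runs a Poisson process of total rate one on $[0,1]$. Its pair $z$ has rate $x_z$, and the remaining rate is blank. If at least two points arrive, the slot selects the pairs marked on the first two. Otherwise it selects nothing. An advertiser with $b_i=1$ instead selects the pair marked on the first point of its only slot.

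The budgets hold by construction. Lemma 2 with $u_G=1$ and Claim 5 give the other constraints.

If $b_i=1$, then $h_{i,C}(x)=(1-1/e)\,x_i(C)$ is linear. Otherwise, put $\theta=1-2/e\in(1/4,1/2)$. Then

$$
1-h_{i,C}(x)=\prod_{\text{slots of }i}\big(1-\theta+\theta(1-y)^2\big),
$$

where $y$ is the mass of the slot's pairs with user in $C$. Each factor $\psi(y)$ satisfies

$$
\psi\psi''-(\psi')^2=2\theta\big(1-\theta-\theta(1-y)^2\big)\ge0 .
$$

So the product is log-convex, and $h_{i,C}$ is concave.

Say that two pairs of $O$ conflict if they share a pool or a slot. Slots add at most two expected conflicts per pair, because $b_i-1\le2\lfloor b_i/2\rfloor$. Claims 5 and 6 give $O'$ with $\mathbf 1_{O'}\in P$ and $\mathbb Ef(O')\ge\mathrm{OPT}/(2D+4)$. At $x=\mathbf 1_{O'}$, every pair of $O'$ is selected with probability at least $\theta>1/4$. Lemma 1 gives part (a).

*Part (b).* Let $\xi=\eta/(8nL)$ and $M=\lceil2\log_2(1/\xi)\rceil$. Call a pair *cheap* if $c_{ij}\le1/M$, and *expensive* otherwise. A fair public coin decides which of the two kinds is used.

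For expensive pairs, give every advertiser one slot and use the scheme of part (a) for $b_i=1$. It selects at most one pair per advertiser and per pool. Each $O_i$ contains fewer than $M$ expensive users. By Claims 5 and 6, the scheme obtains at least a fraction $(1-1/e)/(2D+2+M)$ of the value of the expensive part of $O$.

For cheap pairs, let $P$ require mass at most one in every pool and $\sum_jc_{ij}x_{ij}\le1$ for every $i$. Put $\Lambda=2\ln(1+n)$ and

$$
g(t)=\int_0^t\frac{\Lambda-\ln(1+nv)}{4\Lambda^2}\,dv,\qquad 0\le t\le1 .
$$

Then $t/(8\Lambda)\le g(t)\le t/(4\Lambda)\le t/5$. Each pool independently selects at most one pair, choosing $z$ with probability $g(x_z)$. This defines $R$. We set $S_i=R_i$ if $R_i$ fits the budget, and $S_i=\emptyset$ otherwise.

**Claim 7.** *In this scheme every $h_{i,C}$ is concave, and $\Pr\{S_i\ne R_i\}\le\xi$.*

By Claims 5 and 6, the scheme obtains at least a fraction $g(1)/(2D+2)$ of the value of the cheap part of $O$. The values of the two parts add up to at least $\mathrm{OPT}$, so Lemma 1 gives part (b).

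### 4.3 A Lower Bound for Communities of Limit One

**Intuition.** Take a hard coverage instance whose optimal solution consists of disjoint sets, one per community. Represent every set by a block of interchangeable users.

An advertiser who knows the optimal solution can report a smaller copy of the same instance, placed entirely inside the optimal blocks. It receives at most one user per community, so the useful seeds it obtains have no overlap under its true valuation. On the true report, the mechanism cannot avoid overlap without solving an NP-hard problem. To make the lie unprofitable, it must serve a larger fraction of the communities. Repeating this step eventually pushes the fraction above one.

Amplification through nested random sets and rescaled valuations is due to Dughmi and Vondrák (2011) and Dobzinski and Vondrák (2012). Their valuations are not coverage functions. Here the gain in each step comes from the community limit.

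**Theorem 4.** *Consider one advertiser with no binding budget, an explicit network with deterministic transmission times, and disjoint communities of limit one, whose members are the only possible sources. Consider randomized polynomial-time mechanisms for these instances that are $(\log_2n)^{-2}$-truthful.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, none has a constant positive ratio.*

*(b) There is a constant $C_0$ such that, unless $\mathrm{NP}\subseteq\mathrm{RTIME}(m^{O(\log\log m)})$, none has ratio $C_0\log\log n/\log n$.*

**Analysis.** Suppose we have sets $X_{v,a}\subseteq\Omega$ for $v\in[k]$ and $a\in[Q]$. A *partial labeling* chooses at most one $a$ for each $v$. Its *density* is the fraction of indices $v$ that are labeled. Its *coverage* is the fraction of $\Omega$ covered by the chosen sets. Put $\phi(\rho)=\rho-\rho^2/4$.

**Claim 8.** *For $\delta\in(0,1/2)$, a 3SAT formula of size $m$ can be converted into such a set system in time $m^{O(\log(1/\delta))}$, with $2\le Q\le\delta^{-O(1)}$. Coverage never exceeds density, and:*

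- *if the formula is satisfiable, there is a full labeling $a^*$ each of whose restrictions has coverage equal to its density;*
- *otherwise, every partial labeling of density $\rho$ has coverage at most $\phi(\rho)+\delta$.*

Fix an integer $r\ge2$, and set $\delta=1/(256r^2)$ and $J=16r$. The public data are as follows.

- There is a community $K_v$ of $Q^J$ users for each $v\in[k]$. The communities and their users have limit one.
- There are $W$ further nodes of limit zero. They consist of equally many copies of each point of $\Omega$, with just enough copies that $kQ^J\le\delta W$.

Hence

$$
2^{16r}\le n\le m^{O(\log r)}\,r^{O(r)}.\tag{3}
$$

In particular, the mechanism is $\delta$-truthful on these instances.

For $t=1,\dots,J$, a *random report of level $t$* is built as follows. In each $K_v$, independently, choose uniformly random disjoint blocks $B_{v,1},\dots,B_{v,Q}$ of size $Q^{t-1}$. Give every user of $B_{v,a}$ an edge to every copy of every point of $X_{v,a}$. All transmission times and the window equal one, and the weight is $\delta^{-t}/W$.

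A feasible source set defines a partial labeling through the blocks it meets. Call the set a *witness* if this labeling has density $\rho$ and coverage greater than $\phi(\rho)+\delta$. For an unsatisfiable formula there are no witnesses.

**Claim 9.** *Suppose that the formula is satisfiable and the mechanism has ratio at least $1/r$ on these instances. Then for some $t\le J$, its output on a random report of level $t$ is a witness with probability greater than $\delta$.*

Run the mechanism on $1/\delta$ independent reports of each level, and accept if any output is a witness. This never accepts an unsatisfiable formula. If the ratio is at least $1/r$, it accepts a satisfiable formula with probability at least $1-1/e$.

For constant $r$, the test takes polynomial time, which proves (a).

For (b), take $r=\lceil\log_2m\rceil$. By (3), $n\le m^{O(\log\log m)}$ and $r\le\log n\le C_0r\log r$ for an absolute constant $C_0$. Therefore $C_0\log\log n/\log n\ge1/r$, and the same test applies.

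## 5 Conclusion

Budgets and attention limits are compatible with a constant approximation ratio and truthful reporting, up to an arbitrarily small inverse-polynomial error. With uniform costs and a hierarchy of bounded depth, so are communities that accept at least two ads. Under the assumptions of Theorem 4, communities that accept one ad force a nearly logarithmic loss.

Several questions remain open.

- We do not reach $1-1/e$ for small uniform budgets, and we do not claim that $1/5$ is optimal.
- For bounded depth, with $L$ and $1/\eta$ polynomial in $n$, Theorems 3(b) and 4 differ by a factor of $\log\log n$.
- The lower bound applies to any class of matroids that contains the partition matroids. Our mechanisms cover only laminar constraints, and their ratio depends on the depth.
- The mechanisms solve a concave program. They run in polynomial time, but not in nearly linear time.

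## Appendix A. Complete Proofs for Section 4

### A.1 Overall Algorithm

**Proof of Lemma 1.** Each $\hat F_i$ is a nonnegative combination of polynomially many functions $h_{i,C}$. So steps 3 and 5 are concave maximizations over an explicit polytope. The ellipsoid method solves them in time polynomial in their size and $\log(1/\zeta)$ (Grötschel et al., 1988).

Put $e_i=\xi f_i(V)$. For a true report, let $\Delta_i=\max_{A\subseteq V}|\hat f_i(A)-f_i(A)|$. Hoeffding's inequality and a union bound over the $2^n$ sets give $\mathbb E\Delta_i\le e_i$. Also, $|\hat F_i-F_i|\le\Delta_i$ on $P$, and the expected value of $S_i$ differs from $F_i(\hat x)$ by at most $e_i$.

Condition on the public coins and on the samples of the other advertisers. Define

$$
U=\max_{x\in P}\Big(F_i(x)+\sum_{k\ne i}\hat F_k(x)\Big)-\max_{x\in P}\sum_{k\ne i}\hat F_k(x)\ \ge0 .
$$

This quantity does not depend on the report of $i$. Since $p_i\ge p_i^*\ge0$, every report gives utility at most $U+e_i$.

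Under the true report, $\zeta\le e_i$, and $\hat x$ attains the first maximum up to $2\Delta_i+\zeta$. The utility is therefore at least

$$
U-2\,\mathbb E\Delta_i-2\zeta-e_i\ \ge\ U-5e_i .
$$

As $6\xi\le\eta$, both conditions of Definition 1 hold.

If all reports are true, the expected welfare is at least $\alpha\,\mathrm{OP T}-\zeta-3\sum_ie_i$. Each $e_i$ is at most $\xi n\,\mathrm{OPT}$, so the loss is at most $4\xi nL\,\mathrm{OPT}\le\eta\,\mathrm{OPT}$. ∎

**Proof of Lemma 2.** Treat the pools independently. For pool $G$, let $\pi_i=1-e^{-y_{iG}}$, so that $\pi_i<1$ and $\sum_i\pi_i\le u_G$. Place disjoint intervals of lengths $\pi_i$ in $[0,u_G)$.

Draw $\tau$ uniformly from $[0,1)$, and choose the advertisers whose intervals meet $\tau+\mathbb Z$. At most $u_G$ are chosen, and $i$ is chosen with probability $\pi_i$. If $i$ is chosen, sample $\Xi_{iG}$ conditioned on being nonempty. Otherwise let it be empty. ∎

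### A.2 Uniform Cost

**Proof of Claim 1.** We have $\mathbb E(1-1/b)^N=1/e$. For $N>b$,

$$
(1-1/b)^b-(1-1/b)^N\le\frac{N-b}{eb}.
$$

Stirling's formula gives $\mathbb E(N-b)^+=b\Pr\{N=b\}\le b/\sqrt{2\pi b}$. This proves the second bound, which exceeds $0.58$ for $b\ge8$.

For smaller $b$, use

$$
\alpha_b=1-e^{-b}\sum_{t<b}\frac{(b-1)^t}{t!}-(1-1/b)^b\Pr\{N\ge b\}.
$$

For $b=1,\dots,7$, the values exceed $0.632$, $0.5808$, $0.5801$, $0.582$, $0.585$, $0.587$ and $0.589$, respectively. ∎

### A.3 General Case

**Proof of Claim 2.** No output node is an ancestor of another. Hence the sum of $2^{-\mathrm{depth}}$ over the output nodes is at most one, and (2) gives the budget.

To generate the labels, consider a node at a depth $\ell$ with $\lambda_\ell>0$. For each $j\in V_\ell$, give it an independent Poisson process on $[0,1]$ of rate

$$
\frac{2^{-\ell}x_j}{\lambda_\ell}\ln\frac{r_\ell}{r_{\ell+1}} .
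$$

Label the node by the user of its earliest point. It is blank with probability $r_{\ell+1}/r_\ell$, and otherwise its label is proportional to $x_j$. This is the law in Algorithm 2.

Over all $2^\ell$ nodes, the processes of user $j$ have total mass

$$
\frac{x_j}{\lambda_\ell}\ln\Big(1+\frac{\lambda_\ell}{r_{\ell+1}}\Big)\le\frac{x_j}{\gamma}.
$$

Summed over advertisers, this is at most $u_j$. Lemma 2 applies. ∎

**Proof of Claim 3.** Apply step 2 of Algorithm 2 only to the subtree rooted at a node of depth $\ell$. Let $q_\ell$ be the probability that the result meets $C$, and put $q_{d+1}=0$. The two child subtrees are independent and identically distributed, so

$$
q_\ell=\frac{2^{-\ell}x(C\cap V_\ell)}{r_\ell}+\frac{r_{\ell+1}}{r_\ell}\big(2q_{\ell+1}-q_{\ell+1}^2\big).
$$

With $H_\ell=r_\ell q_\ell$, this becomes

$$
H_\ell=2^{-\ell}x(C\cap V_\ell)+\Phi(H_{\ell+1},r_{\ell+1}),\qquad\Phi(H,r)=2H-\frac{H^2}{r}.\tag{4}
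$$

The function $\Phi$ is jointly concave for $r>0$, and it is nondecreasing in $H$ for $H\le r$. Moreover, $0\le H_\ell\le r_\ell$ on $P$.

Suppose that $H=H_{\ell+1}$ is concave, and write $r=r_{\ell+1}$. Let $\bar x=tx+(1-t)x'$ with $t\in[0,1]$. Since $r$ is affine,

$$
\begin{aligned}
\Phi\big(H(\bar x),r(\bar x)\big)&\ge\Phi\big(tH(x)+(1-t)H(x'),\ tr(x)+(1-t)r(x')\big)\\
&\ge t\,\Phi\big(H(x),r(x)\big)+(1-t)\,\Phi\big(H(x'),r(x')\big).
\end{aligned}
$$

So $H_\ell$ is concave. Downward induction from $H_{d+1}=0$ shows that $q_0=H_0$ is concave. Recursion (4) also evaluates it. ∎

**Proof of Claim 4.** Take $C=\{j\}$, let $\ell$ be the level of $j$, and put $Y_k=2^kH_k$. By (4), $Y_\ell=\gamma$, and for $k<\ell$,

$$
Y_k=Y_{k+1}-\frac{Y_{k+1}^2}{2^{k+2}r_{k+1}} .
$$

Thus $0<Y_k\le\gamma$ for $k\le\ell$. Since $r_{k+1}\ge\gamma$,

$$
\frac1{Y_k}-\frac1{Y_{k+1}}=\frac1{2^{k+2}r_{k+1}-Y_{k+1}}\le\frac1{\gamma(2^{k+2}-1)} .
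$$

Summing gives

$$
\frac1{Y_0}\le\frac1\gamma\sum_{t\ge1}\frac1{2^t-1}\le3.1\Big(1+\frac13+\frac17+\frac1{15}+\frac2{31}\Big)<5 .
$$

Finally, $Y_0=q_0$. ∎

### A.4 Community Limits

**Proof of Claim 5.** Selected pairs with the same user $j$ belong to different advertisers. They therefore lie in different pools and point to different tokens of $j$, so there are at most $u_j$ of them.

All pairs whose pointers pass through one token of $K$ lie in one pool. So $K$ receives at most $s\lfloor u_K/s\rfloor\le u_K$ pairs.

Now fix $z=(i,j)\in O$. Another pair in its pool has a pointer path that first meets the path of $z$ at a token of $j$, or at a token of a community $K\ni j$. Just before this meeting, the paths are at different objects, whose pointers are independent and uniform. The expected number of such pairs of $O$ is therefore at most

$$
\frac{u_j-1}{u_j}+\sum_{K\ni j}\frac{u_K-1}{\lfloor u_K/s\rfloor}\le1+2D .\qquad∎
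$$

**Proof of Claim 6.** Order $A$ uniformly at random, and keep each pair that precedes all pairs conflicting with it. A pair with $X$ conflicts is kept with probability $1/(X+1)$. By Jensen's inequality, its overall probability is at least $1/(t+1)$. Apply this to each term of (1). ∎

**Proof of Claim 7.** The probability that $R_i$ misses $C$ is a product over pools of factors

$$
\psi(x)=1-\sum_{z\in A}g(x_z).
$$

Here $A$ consists of the pool's pairs $(i,j)$ with $j\in C$. So $|A|\le n$, $\sum_{z\in A}x_z\le1$ and $\psi\ge4/5$.

We have $0\le g'\le1/(4\Lambda)$ and $g''(t)=-1/\big(4\Lambda^2(t+1/n)\big)$. Hence

$$
\sum_{z\in A}\frac{g'(x_z)^2}{|g''(x_z)|}\le\frac14\sum_{z\in A}\Big(x_z+\frac1n\Big)\le\frac12 .
$$

Differentiate $\psi$ along any direction $w$. The Cauchy–Schwarz inequality gives

$$
(\psi')^2=\Big(\sum_{z\in A}g'(x_z)w_z\Big)^2\le\frac12\sum_{z\in A}|g''(x_z)|\,w_z^2=\frac12\psi''\le\psi\psi'' .
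$$

Every factor is thus log-convex. So the product is convex, and $h_{i,C}$ is concave.

The cost of $R_i$ is a sum over pools of independent variables in $[0,1/M]$, with total mean at most $1/5$. By the Chernoff bound, it exceeds one with probability at most $(e/5)^M\le2^{-M/2}\le\xi$. ∎

### A.5 The Lower Bound

A *projection game* is a bipartite multigraph with a map $\pi_e$ from left labels to right labels on each edge $e$. Its *value* is the largest fraction of edges on which a labeling of both sides agrees with $\pi_e$.

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form).

> For every $\delta\in(0,1/2)$, a 3SAT formula of size $m$ can be converted in time $m^{O(\log(1/\delta))}$ into a biregular projection game with alphabets of size $\delta^{-O(1)}$. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.

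**Proof of Claim 8.** The gadget is a variant of those of Lund and Yannakakis (1994) and Feige (1998). Let $[k]$ be the left vertices and $[Q]$ the left labels. Identify the right labels with distinct nonzero vectors of $\mathbb F_2^{\,p}$, with $p$ as small as possible.

Let $\Omega$ consist of the triples $(e,e',y)$, where $e$ and $e'$ are edges with the same right endpoint and $y\in\mathbb F_2^{\,p}$. Such a triple belongs to $X_{v,a}$ if

- $e$ has left endpoint $v$ and $\langle y,\pi_e(a)\rangle=0$, or
- $e'$ has left endpoint $v$ and $\langle y,\pi_{e'}(a)\rangle=1$.

Take a partial labeling of density $\rho$ and a uniformly random triple. Each of the two rules covers the triple with probability $\rho/2$. Both can apply only if both left endpoints are labeled and their projected labels differ. In that case the two inner products are independent uniform bits. So the coverage equals

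$$
\rho-\tfrac14\Pr\{\text{both endpoints are labeled and their projections differ}\}.
$$

This is at most $\rho$, with equality for every restriction of a satisfying labeling.

Given their right endpoint, $e$ and $e'$ are independent. By Jensen's inequality, both left endpoints are labeled with probability at least $\rho^2$.

They are both labeled and have equal projections with probability at most the value of the game. To see this, complete the left labeling arbitrarily, and label each right vertex by projecting along a random incident edge. If the value is at most $\delta$, the coverage is therefore at most $\rho-(\rho^2-\delta)/4$. ∎

**Proof of Claim 9.** Let $f^t$ be the valuation given by a report of level $t$. For a feasible set $S$, write $\mathrm{den}_t(S)$ and $\mathrm{cov}_t(S)$ for the density and coverage of its labeling. Then

$$
\delta^{t}f^t(S)=\mathrm{cov}_t(S)+|S|/W,\qquad|S|/W\le\delta,\qquad\delta^{t}f^t(V)\le1+\delta .\tag{5}
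$$

Let $\rho_t$ and $\kappa_t$ be the expected density and coverage of the output on a random report of level $t$. Suppose, for a contradiction, that at every level a witness appears with probability at most $\delta$. The function $\phi$ is concave and nonnegative on $[0,1]$, so

$$
\kappa_t\le\phi(\rho_t)+2\delta .\tag{6}
$$

At level one, the labeling $a^*$ gives a feasible set of coverage one. The approximation ratio and (5) imply

$$
\rho_1\ge\kappa_1\ge\frac1r-\delta\ge\frac1{2r} .
$$

Now let $t\ge2$. Given a random report $f^t$, split each block $B_{v,a^*(v)}$ uniformly at random into $Q$ equal blocks. These blocks define a report $f^{t-1}$, which has exactly the law of a random report of level $t-1$.

For any feasible $S$, its users in the blocks $B_{v,a^*(v)}$ form a restriction of $a^*$ at level $t$. That restriction has density $\mathrm{den}_{t-1}(S)$. By Claim 8,

$$
\mathrm{cov}_t(S)\ge\mathrm{den}_{t-1}(S).
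$$

Consider an advertiser whose true valuation is $f^t$ and who reports $f^{t-1}$. The second condition of Definition 1, applied to the valuation $f^{t-1}$, bounds the expected payment for this report by

$$
(1+\delta)f^{t-1}(V)\le2\delta\cdot\delta^{-t}.
$$

Averaged over the blocks, the lie therefore gives utility at least $\delta^{-t}(\rho_{t-1}-2\delta)$.

Payments are nonnegative, so the true report gives average utility at most $\delta^{-t}(\kappa_t+\delta)$. The permitted gain from lying is $\delta f^t(V)\le2\delta\cdot\delta^{-t}$. Hence $\kappa_t\ge\rho_{t-1}-5\delta$, and (6) gives

$$
\rho_t-\frac{\rho_t^2}4\ge\rho_{t-1}-7\delta .\tag{7}
$$

Assume inductively that $\rho_{t-1}\ge1/(2r)$. Then $7\delta\le\rho_{t-1}^2/8$. Since $\phi$ is increasing on $[0,1]$, inequality (7) forces $\rho_t>\rho_{t-1}$. It then gives

$$
\rho_t-\rho_{t-1}\ge\frac{\rho_t^2}8\ge\frac{\rho_t\rho_{t-1}}8,\qquad\text{so}\qquad\frac1{\rho_t}\le\frac1{\rho_{t-1}}-\frac18 .
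$$

Summing up to $J=16r$ yields $1/\rho_J\le2r-(16r-1)/8=1/8$. This contradicts $\rho_J\le1$. ∎

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.
- C. Aslay, F. Bonchi, L. V. S. Lakshmanan and W. Lu. Revenue maximization in incentivized social advertising. *PVLDB*, 2017.
- S. Assadi, T. Kesselheim and S. Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. *SODA*, 2021.
- A. Borodin, M. Braverman, B. Lucier and J. Oren. Strategyproof mechanisms for competitive influence in networks. *WWW*, 2013. arXiv:1202.2097.
- G. Călinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.
- C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.
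- S. Dobzinski and J. Vondrák. The computational complexity of truthfulness in combinatorial auctions. *EC*, 2012.
- N. Du, Y. Liang, M.-F. Balcan, M. Gomez-Rodriguez, H. Zha and L. Song. Scalable influence maximization for multiple products in continuous-time diffusion networks. *JMLR*, 2017. arXiv:1612.02712.
- S. Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. *EC*, 2011.
- S. Dughmi, T. Roughgarden, J. Vondrák and Q. Yan. An approximately truthful-in-expectation mechanism for combinatorial auctions using value queries. arXiv preprint, 2011.
- S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *STOC*, 2011.
- S. Dughmi and J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. *FOCS*, 2011.
- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.
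- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
- M. Klimm and M. Knaack. Submodular welfare maximization with budget constraints in the random-order model. arXiv:2606.22520, 2026.
- K. Lakhotia and D. Kempe. Approximation algorithms for coordinating ad campaigns on social networks. arXiv:1908.09185, 2019.
- C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 1994.
- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
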